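\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[height=8.85in,width=6.45in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\atn}{\mathrm{Attn}}
\newcommand{\li}{\mathrm{Linear}}
\DeclareMathOperator{\Softmax}{Softmax}

\title{\bfseries Attention, Zero Padding,\\ and a Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of \citet{liu2025} that one softmax attention head, preceded by an affine layer, uniformly approximates every continuous sequence-to-sequence function on a compact set.
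The proof rests on one computation: for $X=[\,Y/T,\ TI_d,\ 0_{d\times T}\,]$, the leading columns of $X\Softmax(X^\top X)$ tend to the entrywise exponential of $Y$ as $T\to\infty$.
Sums of exponentials are dense, and the theorem follows.
The argument also proves more: the key, query and value matrices can all be the $d\times d$ identity.
The same idea gives the cross-attention and $L_p$ versions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We show that the universality of single-layer, single-head attention follows from one elementary limit.
After padding with zero tokens, a head with identity weights computes the exponential function, entry by entry.

Attention \citep{vaswani2017} normally works alongside feed-forward layers, so it is natural to ask what it can express without them.
\citet[Theorem~4.1]{liu2025} answer this question: one head and one affine layer suffice for uniform approximation on compact sets.
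Their proof makes the head look up the grid point nearest to the input.
The delicate part is to return a whole $d\times n$ matrix of signed values through positive, normalized attention weights.
For this they store the logarithms of $1\pm f/\|f\|_{L_\infty}$ in the keys, double the sequence so that the normalizers of the output columns agree, and subtract the two halves.
The verification takes several pages of block-matrix calculations.

We avoid this construction by making the normalization harmless.
A zero token adds $1$ to the softmax denominator and nothing to the numerator.
With many zero tokens the denominator is almost constant, and only the exponentials remain.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Short Proof.}
The main theorem follows from one fraction (Proposition~\ref{prop:exp}), the identity $2e^{\ell}-e^{\ell}=e^{\ell}$ (Proposition~\ref{prop:dense}), and the density of exponential sums (Lemma~\ref{lem:sums}).
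The last is a textbook consequence of the Stone--Weierstrass theorem.
We also prove it directly in Appendix~\ref{app:sums}, so no approximation theorem has to be assumed.

\item \textbf{A Stronger Statement.}
We take $W_K=W_Q=W_V=I_d$ for every target and every accuracy.
Tokens keep their width $d$.
The original construction widens them to $2dG+1$, where $G$ is the number of grid points.

\item \textbf{The Companion Results.}
Zero padding also proves the cross-attention theorem of \citet{liu2025}, and both $L_p$ corollaries follow.
A separate short construction recovers their parameter count for Lipschitz targets.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model.
Sections~\ref{sec:exp} and~\ref{sec:self} contain the full proof of the main theorem.
Section~\ref{sec:cross} treats cross-attention, and Section~\ref{sec:size} treats network size.

\subsection*{Related Work}

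\paragraph{Universality of Attention.}
\citet{yun2020} and \citet{kajitsuka2024} prove universality for transformers with feed-forward layers, and \citet{defeo2026} transfers approximation theorems for neural networks to such transformers.
The main theorems of \citet{hu2026} need no feed-forward layer.
They simulate truncated linear functions, and use two attention layers or one followed by a further softmax.
\citet{petrov2024} show that a single prefixed head is universal on the sphere.

The closest later arguments we know are those of \citet{shi2026} and \citet{hsu2026}.
Both use the same normalized Gaussian weights as \citet{liu2025}, and both treat scalar outputs.
The first realizes these weights with two transformer blocks.
The second realizes them with a soft prompt, and already shows that the attention matrices need not depend on the target.
Neither addresses the matrix-valued output, which is the source of most of the work in the original proof.
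We know of no earlier proof of the theorem by zero padding, or with tokens of width $d$.

\paragraph{Origins of the Ingredients.}
Applying the Stone--Weierstrass theorem to exponentials is a classical route to universality \citep{diaconis1984,cotter1990}, and \citet{furuya2025} apply that theorem to deep transformers.
Using constant tokens to make attention imitate a feed-forward layer goes back at least to \citet{sukhbaatar2019}; see also \citet{huben2023}.
\citet{giannou2023} use a large constant in the softmax denominator to linearize attention, and our zero tokens act like the attention sinks of \citet{xiao2024}.
Our contribution is the scaling in Proposition~\ref{prop:exp} and the proof it gives.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of \citet{liu2025}.

\paragraph{Notation.}
Tokens are columns, $M_{:,j}$ is column $j$ of $M$, and $\be_r$ is a standard basis vector whose dimension is clear from context.
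The function $\exp$ acts entrywise.
$\Softmax$ acts on each column: $\Softmax(S)_{k,j}=e^{S_{k,j}}/\sum_l e^{S_{l,j}}$.
Matrix norms $\|\cdot\|_p$ are entrywise.
For a function $f$ on $U$, we put $\|f\|_{L_\infty}=\sup_{Z\in U}\|f(Z)\|_\infty$ and $\|f\|_{L_p}^p=\int_U\|f(Z)\|_p^p\,dZ$.

\paragraph{Attention Layers.}
For $X,X_K,X_Q\in\R^{D\times N}$, cross-attention and self-attention are
\[
\atn(X_K,X_Q)=W_VX_K\Softmax\big((W_KX_K)^\top W_QX_Q\big)W_O,
\qquad
\atn(X)=\atn(X,X),
\]
with $W_K,W_Q\in\R^{d_{\atn}\times D}$, $W_V\in\R^{d\times D}$ and $W_O\in\R^{N\times n}$.

\begin{remark}[Shape of the Value Matrix]
The definition in \citet{liu2025} makes $W_V$ square, which forces $D=d$, while their proofs use a rectangular $W_V$.
Theorem~\ref{thm:self} holds under both conventions.
Theorems~\ref{thm:cross} and~\ref{thm:size} use a rectangular $W_V$, as the original proofs do.
\end{remark}

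\paragraph{The Linear Layer.}
A $\li$ layer is a map $Z\mapsto\sum_{h=1}^H P_hZQ_h+R$ between matrix spaces.
\emph{Every affine map is a $\li$ layer}, because the maps
$Z\mapsto(\be_r\be_a^\top)Z(\be_b\be_j^\top)=Z_{a,b}\,\be_r\be_j^\top$
span all linear maps.

\paragraph{Exponential Sums.}
An \emph{exponential sum} on $\R^q$ is a finite linear combination of functions $e^{\ell}$, with $\ell:\R^q\to\R$ affine.

\begin{lemma}[Classical]
\label{lem:sums}
Every continuous real function on a compact set $U\subset\R^q$ is a uniform limit of exponential sums.
\end{lemma}

\begin{proof}
The Stone--Weierstrass theorem \citep[Theorem~7.32]{rudin1976} says that an algebra of continuous real functions on a compact set is uniformly dense if it contains the constants and separates points.
Here $e^{\ell}e^{\ell'}=e^{\ell+\ell'}$, $e^0=1$, and $e^{z_1},\dots,e^{z_q}$ separate points.
(Appendix~\ref{app:sums} gives a direct proof.)
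\end{proof}

\section{Attention as an Entrywise Exponential}
\label{sec:exp}

We first show that attention computes $\exp(Y)$, and then that $\exp(Y)$ is all we need.

\subsection{Zero Padding Removes the Normalization}

We use three groups of tokens.
Small data tokens serve as queries.
Large basis tokens read off their coordinates.
Zero tokens fill up the denominator.

\begin{proposition}[Attention Computes the Exponential]
\label{prop:exp}
For $Y=[y_1,\dots,y_m]\in\R^{d\times m}$ and an integer $T\ge1$, let
\begin{equation}
\label{eq:X}
X=\big[\,Y/T,\ \ TI_d,\ \ 0_{d\times T}\,\big]\in\R^{d\times(m+d+T)}.
\end{equation}
As $T\to\infty$, the first $m$ columns of $X\Softmax(X^\top X)$ converge to $\exp(Y)$, uniformly for $Y$ in any bounded set.
\end{proposition}

\begin{proof}
Fix $j\le m$.
The query $y_j/T$ has score $s_k=y_k^\top y_j/T^2$ against the token $y_k/T$, score $Y_{r,j}$ against the token $T\be_r$, and score $0$ against each zero token.
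So column $j$ equals
\[
\frac{T^{-1}\sum_{k=1}^m e^{s_k}y_k+T\exp(y_j)}
     {\sum_{k=1}^m e^{s_k}+\sum_{r=1}^d e^{Y_{r,j}}+T}
=\frac{T\exp(y_j)+O(1)}{T+O(1)}
=\exp(y_j)+O(1/T),
\]
where the constants depend only on $d$, $m$ and a bound for $\|Y\|_\infty$.
\end{proof}

\subsection{Exponentials Approximate Matrix-Valued Functions}

\begin{proposition}[Matrix Exponential Sums]
\label{prop:dense}
Let $U\subset\R^q$ be compact, $f:U\to\R^{d\times n}$ continuous, and $\epsilon>0$.
For some $m$, there are an affine map $Y:\R^q\to\R^{d\times m}$ and a matrix $W\in\R^{m\times n}$ with $\|f-\exp(Y)W\|_{L_\infty}\le\epsilon$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sums} to each entry.
Then $f$ is within $\epsilon$ of a finite sum of terms $c\,e^{\ell}\,\be_r\be_i^\top$, with $c\in\R$ and $\ell$ affine.
Each term has the required form, with two columns:
\[
c\,e^{\ell}\,\be_r\be_i^\top
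=\exp\big(\big[\,(\ell+\ln2)\be_r,\ \ \ell\,\be_r\,\big]\big)
\begin{bmatrix}c\,\be_i^\top\\-c\,\be_i^\top\end{bmatrix}.
\]
Indeed, the two exponentiated columns differ by $2e^\ell-e^\ell$ in row $r$ and by $1-1$ in every other row.
The form is preserved by sums, since
$\exp(Y)W+\exp(Y')W'=\exp([Y,Y'])\left[\begin{smallmatrix}W\\W'\end{smallmatrix}\right]$.
\end{proof}

\section{One Attention Head Approximates Every Continuous Sequence-to-Sequence Function}
\label{sec:univ}

We treat self-attention in Section~\ref{sec:self} and cross-attention in Section~\ref{sec:cross}.
In each case the uniform bound comes first and the $L_p$ bound follows from it.

\subsection{Self-Attention with Identity Weights as a Universal Approximator}
\label{sec:self}

The following is Theorem~4.1 of \citet{liu2025}, strengthened by its last sentence.

\begin{theorem}[Uniform Approximation by Self-Attention]
\label{thm:self}
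Let $U\subset\R^{d\times n}$ be compact, $f:U\to\R^{d\times n}$ continuous, and $\epsilon>0$.
Some $\li$ layer and some single-head self-attention $\atn$ satisfy
\[
\|f-\atn\circ\li\|_{L_\infty}\le\epsilon.
\]
Moreover, one can take $W_K=W_Q=W_V=I_d$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Approximate $f$ by Exponentials.}
By Proposition~\ref{prop:dense}, choose an affine map $Y$ and a matrix $W$ with $\|f-\exp(Y)W\|_{L_\infty}\le\epsilon/2$.

\textbf{Step 2: Compute the Exponentials by Attention.}
Set
\[
\li(Z)=\big[\,Y(Z)/T,\ \ TI_d,\ \ 0_{d\times T}\,\big],
\quad
W_K=W_Q=W_V=I_d,
\quad
W_O=\begin{bmatrix}W\\0_{(d+T)\times n}\end{bmatrix}.
\]
The first map is affine, so it is a $\li$ layer.
Since $Y(U)$ is bounded, Proposition~\ref{prop:exp} gives $\atn\circ\li\to\exp(Y)W$ uniformly on $U$.
Choose $T$ so large that the difference is at most $\epsilon/2$.
\end{proof}

\begin{remark}[No Selection Takes Place]
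In the columns that $W_O$ uses, every attention weight is $O(1/T)$.
The head never approaches the indicator of a cell, so there are no ties or cell boundaries to handle.
\end{remark}

\begin{corollary}[$L_p$ Approximation by Self-Attention]
\label{cor:self}
Let $U\subset\R^{d\times n}$ be compact, $1\le p<\infty$, $f\in L_p(U;\R^{d\times n})$, and $\epsilon>0$.
Some network of the form in Theorem~\ref{thm:self} satisfies $\|f-\atn\circ\li\|_{L_p}\le\epsilon$.
\end{corollary}

\begin{proof}[Proof Sketch]
Continuous functions are dense in $L_p(U)$. Appendix~\ref{app:lp} has the details.
\end{proof}

\citet{liu2025} state the hypothesis as Lebesgue integrability.
It has to be read as $f\in L_p$: every network is bounded on $U$, so a finite $L_p$ error forces $f\in L_p$.

\subsection{Cross-Attention as a Universal Approximator}
\label{sec:cross}

As in \citet[Theorem~4.2]{liu2025}, each of the two input sequences passes through its own $\li$ layer.

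\begin{theorem}[Uniform Approximation by Cross-Attention]
\label{thm:cross}
Let $U_K,U_Q\subset\R^{d\times n}$ be compact, $f:U_K\times U_Q\to\R^{d\times n}$ continuous, and $\epsilon>0$.
There are layers $\li_K,\li_Q$ and a single-head cross-attention $\atn$ such that
\[
\big\|f(Z_K,Z_Q)-\atn\big(\li_K(Z_K),\li_Q(Z_Q)\big)\big\|_\infty\le\epsilon
\quad\text{on }U_K\times U_Q.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The affine map from Proposition~\ref{prop:dense} splits as $Y=A(Z_K)+B(Z_Q)$.
This sum is a product of a key matrix and a query matrix:
$A+B=\left[\begin{smallmatrix}I_d\\A^\top\end{smallmatrix}\right]^\top\left[\begin{smallmatrix}B\\I_m\end{smallmatrix}\right]$.
Zero padding again turns the softmax into $\exp(Y)$.
Appendix~\ref{app:cross} has the details.
\end{proof}

\begin{corollary}[$L_p$ Approximation by Cross-Attention]
\label{cor:cross}
For compact $U_K,U_Q$ and $1\le p<\infty$, the networks of Theorem~\ref{thm:cross} are dense in $L_p(U_K\times U_Q;\R^{d\times n})$.
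\end{corollary}

Appendix~\ref{app:lp} proves this together with Corollary~\ref{cor:self}.

\section{Extension to Explicit Size Bounds}
\label{sec:size}

Theorem~\ref{thm:self}, like the original statement, makes no claim about size.
To obtain one, we return to normalized Gaussian weights \citep{benaim1994,liu2025,shi2026}.
Here too the logarithms and the doubled sequence can be avoided.

\begin{theorem}[Size in Terms of a Cover]
\label{thm:size}
Suppose $U\subset\R^{d\times n}$ is covered by $M$ closed Euclidean balls of radius $r>0$.
Suppose $f:U\to\R^{d\times n}$ satisfies $\|f(Z)-f(Z')\|_\infty\le\eta$ whenever $\|Z-Z'\|_2\le5r/2$.
For every $\epsilon>\eta$, there is a self-attention network with $\|f-\atn\circ\li\|_{L_\infty}\le\epsilon$ and
\[
D=d+3,\qquad d_{\atn}=2,\qquad N\le nM,
\]
in which $W_O$ only selects columns.
It has $O(dnM)$ parameters, with repeated entries counted once.
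\end{theorem}

\begin{proof}[Proof Sketch]
Treat the output position $i$ as one more input coordinate, a device also used by \citet{defeo2026}.
Then take a Gaussian average of the vector-valued function $(Z,i)\mapsto f(Z)_{:,i}$.
Appendix~\ref{app:size} has the details.
\end{proof}

For an $L$-Lipschitz target, take $r=\epsilon/(3L)$ and $\eta=5\epsilon/6$.
This gives Theorem~5.1 of \citet{liu2025}, whose parameter count also ignores repetitions.

\section{Concluding Remarks}
\label{sec:conclusion}

A softmax head with enough zero tokens is an exponential activation, and this fact suffices for universality.
The table compares the two constructions for the main theorem.

\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{liu2025} & Theorem~\ref{thm:self}\\
\midrule
Role of the softmax & selects one of $G$ grid points & computes $\exp$\\
$W_K,W_Q,W_V$ & block matrices; $W_K$ stores $f$ & $I_d$\\
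Token width & $2dG+1$ & $d$\\
Sequence length & $2dG$ & $m+d+T$, not estimated\\
$W_O$ & selects and rescales columns & combines columns\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Limitations.}
\begin{itemize}
\item \textbf{Size.}
In Theorem~\ref{thm:self}, the padding length and the entries of $W_O$ may be very large.
Theorem~\ref{thm:size} controls both, but gives up the identity weights.
\item \textbf{The Model.}
As in the original theorem, $\li$ mixes tokens, lengthens the sequence and has a position-dependent bias.
The results do not apply to a head preceded only by a token-wise embedding.
\end{itemize}

\paragraph{Future Work.}
It would be interesting to know how short the sequence can be when the width is $d$ and the three attention matrices are the identity.

\appendix
\section*{Appendix}

\section{Direct Proof of Lemma~\ref{lem:sums}}
\label{app:sums}

This proof replaces the Stone--Weierstrass theorem by the standard estimate for Gaussian weights \citep[cf.][Lemma~1]{shi2026} and a geometric series.

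\begin{proof}
Let $h:U\to\R$ be continuous and let $\epsilon>0$.
Choose $r>0$ so that $|h(z)-h(z')|\le\epsilon$ whenever $\|z-z'\|_2\le2r$.
Cover $U$ by balls of radius $r$ with centers $v_1,\dots,v_M\in U$.
For $\beta>0$, define the exponential sums
\[
g_a(z)=e^{\beta(2v_a^\top z-\|v_a\|_2^2)},
\qquad S=\sum_a g_a,
\qquad F=\sum_a h(v_a)\,g_a.
\]
At $z\in U$, the weights $g_a/S$ sum to $1$ and are proportional to $e^{-\beta\|z-v_a\|_2^2}$.
Some center lies within $r$ of $z$, so each center farther than $2r$ has weight at most $e^{-3\beta r^2}$.
Hence $|F/S-h|\le\epsilon+2M\|h\|_{L_\infty}e^{-3\beta r^2}\le2\epsilon$ on $U$ for large $\beta$.

Fix such a $\beta$ and put $c=1/\max_U S$.
Then $0\le1-cS\le1-c\min_U S<1$ on $U$, so $F/S=cF\sum_{k\ge0}(1-cS)^k$ uniformly on $U$.
Every partial sum is an exponential sum, and one of them is within $3\epsilon$ of $h$.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:univ}}

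\subsection{Proof of Theorem~\ref{thm:cross}}
\label{app:cross}

\begin{proof}
By Proposition~\ref{prop:dense}, choose an affine $Y=[y_1,\dots,y_m]$ and a matrix $W$ with $\|f-\exp(Y)W\|_{L_\infty}\le\epsilon/2$ on $U_K\times U_Q$.
Write $Y(Z_K,Z_Q)=A(Z_K)+B(Z_Q)$ with $A$ and $B$ affine.
For $N\ge\max\{d,m\}$, pad with zero columns to define the $(d+m)\times N$ matrices
\[
\li_K(Z_K)=\begin{bmatrix}I_d&0\\A(Z_K)^\top&0\end{bmatrix},
\qquad
\li_Q(Z_Q)=\begin{bmatrix}B(Z_Q)&0\\I_m&0\end{bmatrix}.
\]
Take $W_K=W_Q=I_{d+m}$, $W_V=[\,NI_d,\ 0_{d\times m}\,]$ and $W_O=\left[\begin{smallmatrix}W\\0\end{smallmatrix}\right]$.
The score matrix has $Y$ as its upper left $d\times m$ block and is zero elsewhere.
The values are $W_V\li_K(Z_K)=[\,NI_d,\ 0\,]$.
So before multiplication by $W_O$, column $j\le m$ of the output is
\[
\frac{N\exp(y_j)}{\sum_{r=1}^d e^{Y_{r,j}}+N-d}.
\]
Since $Y$ is bounded on $U_K\times U_Q$, this tends uniformly to $\exp(y_j)$ as $N\to\infty$.
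For large $N$, the output is therefore within $\epsilon/2$ of $\exp(Y)W$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:self} and~\ref{cor:cross}}
\label{app:lp}

\begin{proof}
In the cross-attention case put $U=U_K\times U_Q$.
For $1\le p<\infty$, compactly supported continuous functions are dense in $L_p(\R^q)$ \citep[Theorem~3.14]{rudin1987}.
Extending $f$ by zero, we obtain a continuous $g$ on $U$ with $\|f-g\|_{L_p}\le\epsilon/2$.
Every network $\Phi$ satisfies
\[
\|g-\Phi\|_{L_p}\le\big(dn\operatorname{vol}(U)\big)^{1/p}\,\|g-\Phi\|_{L_\infty}.
\]
By Theorem~\ref{thm:self} or Theorem~\ref{thm:cross}, some $\Phi$ makes the right side at most $\epsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}

\begin{proof}
\textbf{Construction.}
Discard the balls that miss $U$.
Let $v_a$ be the center of ball $a$, and choose $u_a\in U$ in that ball.
Every value of $f$ is within $\eta$ of some $f(u_a)$, so $f$ is bounded.
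Put $s=3r/2$, and write $\langle\cdot,\cdot\rangle$ for the entrywise inner product.
Let $\li(Z)$ have one token for each pair $(a,k)$ with $1\le k\le n$, namely
\[
(y,\,t_1,\,t_2,\,t_3)
=\big(f(u_a)_{:,k},\ \ 2\langle v_a,Z\rangle-\|v_a\|_2^2-s^2k^2,\ \ sk,\ \ 1\big)\in\R^{d+3}.
\]
This is affine in $Z$.
Let $W_V$, $W_K$ and $W_Q$ send a token to $y$, $\beta\,(t_1,2t_2)$ and $(t_3,t_2)$ respectively, where $\beta>0$.
Let column $i$ of $W_O$ select the token $(1,i)$.
The $v_a$ and the $f(u_a)$ contribute at most $2dnM$ parameters, and the remaining entries contribute $O(nM)$.

\textbf{Error Estimate.}
Fix $Z\in U$ and $i$.
The score of query $(1,i)$ against key $(a,k)$ is
\[
\beta\big(\|Z\|_2^2+s^2i^2\big)-\beta\rho_{a,k},
\qquad\text{where }\ \rho_{a,k}=\|Z-v_a\|_2^2+s^2(i-k)^2.
\]
So output column $i$ is an average of the vectors $f(u_a)_{:,k}$, with weights proportional to $e^{-\beta\rho_{a,k}}$.
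If $\rho_{a,k}<s^2$, then $k=i$ and $\|Z-u_a\|_2\le s+r=5r/2$, so this vector is within $\eta$ of $f(Z)_{:,i}$.
Some pair has $\rho_{a,k}\le r^2$, so each pair with $\rho_{a,k}\ge s^2$ has weight at most $e^{-\beta(s^2-r^2)}$.
Therefore
\[
\|f-\atn\circ\li\|_{L_\infty}\le\eta+2nM\|f\|_{L_\infty}\,e^{-5\beta r^2/4},
\]
which is at most $\epsilon$ for large $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bena\"im(1994)]{benaim1994}
M.~Bena\"im.
On functional approximation with normalized Gaussian units.
\emph{Neural Computation}, 6(2), 1994.

\bibitem[Cotter(1990)]{cotter1990}
N.~E. Cotter.
The Stone--Weierstrass theorem and its application to neural networks.
\emph{IEEE Transactions on Neural Networks}, 1(4), 1990.

\bibitem[de~Feo(2026)]{defeo2026}
F.~de~Feo.
Approximation theory for transformers.
arXiv:2612.28866, 2026.

\bibitem[Diaconis and Shahshahani(1984)]{diaconis1984}
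P.~Diaconis and M.~Shahshahani.
On nonlinear functions of linear combinations.
\emph{SIAM Journal on Scientific and Statistical Computing}, 5(1), 1984.

\bibitem[Furuya et~al.(2025)]{furuya2025}
T.~Furuya, M.~V. de~Hoop, and G.~Peyr\'e.
Transformers are universal in-context learners.
In \emph{ICLR}, 2025.

\bibitem[Giannou et~al.(2023)]{giannou2023}
A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D. Lee, and D.~Papailiopoulos.
Looped transformers as programmable computers.
In \emph{ICML}, 2023.

\bibitem[Hsu and Lai(2026)]{hsu2026}
A.~Hsu and R.~Lai.
Training-free universal approximation by prompting random transformers.
arXiv:2608.09558, 2026.

\bibitem[Hu et~al.(2026)]{hu2026}
J.~Y.-C. Hu, H.~Liu, H.-Y. Chen, W.~Wu, and H.~Liu.
Universal approximation with softmax attention.
In \emph{ICML}, 2026. arXiv:2504.15956.

\bibitem[Huben and Morris(2023)]{huben2023}
R.~Huben and V.~Morris.
Attention-only transformers and implementing MLPs with attention heads.
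arXiv:2309.08593, 2023.

\bibitem[Kajitsuka and Sato(2024)]{kajitsuka2024}
T.~Kajitsuka and I.~Sato.
Are transformers with one layer self-attention using low-rank weight matrices universal approximators?
In \emph{ICLR}, 2024.

\bibitem[Liu et~al.(2025)]{liu2025}
H.~Liu, J.~Y.-C. Hu, Z.~Song, and H.~Liu.
Attention mechanism, max-affine partition, and universal approximation.
arXiv:2504.19901, 2025.

\bibitem[Petrov et~al.(2024)]{petrov2024}
A.~Petrov, P.~H.~S. Torr, and A.~Bibi.
Prompting a pretrained transformer can be a universal approximator.
In \emph{ICML}, 2024.

\bibitem[Rudin(1976)]{rudin1976}
W.~Rudin.
\emph{Principles of Mathematical Analysis}.
McGraw-Hill, third edition, 1976.

\bibitem[Rudin(1987)]{rudin1987}
W.~Rudin.
\emph{Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

\bibitem[Shi and Liao(2026)]{shi2026}
Z.~Shi and W.~Liao.
Learning theory of transformers: Local-to-global approximation via softmax partition of unity.
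arXiv:2605.08811, 2026.

\bibitem[Sukhbaatar et~al.(2019)]{sukhbaatar2019}
S.~Sukhbaatar, E.~Grave, G.~Lample, H.~J\'egou, and A.~Joulin.
Augmenting self-attention with persistent memory.
arXiv:1907.01470, 2019.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[Xiao et~al.(2024)]{xiao2024}
G.~Xiao, Y.~Tian, B.~Chen, S.~Han, and M.~Lewis.
Efficient streaming language models with attention sinks.
In \emph{ICLR}, 2024.

\bibitem[Yun et~al.(2020)]{yun2020}
C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi, and S.~Kumar.
Are transformers universal approximators of sequence-to-sequence functions?
In \emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
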